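\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}

\newtheorem{Thm}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{Coro}{Corollary}
\newtheorem{Assump}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nf}[1]{\|#1\|_F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diag}{diag}

\title{How Close Must the Initial Point Be?\\ Rank, Radius and Query Complexity in\\ Factored Stochastic Semidefinite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factored gradient methods for convex finite-sum semidefinite problems converge linearly when they start near an optimum. We ask how near the start must be for \emph{any} method that evaluates the objective and its gradient only at positive semidefinite matrices of rank at most $r$. Suppose that the $n$ components are smooth and convex, that their average is restricted strongly convex with condition number $\kappa$, and that the optimum has rank $r^*\le r$ and nonzero eigenvalues at least $\sigma$. Let the initial factor lie within squared distance $\rho\sigma$ of an optimal factor, and put $s=r-r^*$.

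If $\kappa\rho\le(s+1)/200$, a variance reduced method with an anchored eigenvalue shrinkage step converges linearly with probability at least $9/10$. After a burn-in, it uses $O(n+\kappa)$ component gradients per digit. If instead $\kappa$ and $\kappa\rho/(s+1)$ exceed an absolute constant and $\rho\le r^*$, every randomized method needs $\exp(\Omega(\kappa\rho r^*))$ queries in the worst case. A branching method matches this bound, up to the constant in the exponent and a factor of $\kappa$ times a logarithm. For strongly convex objectives and $s+1=o(\kappa)$ we also find the sharp constant: the query complexity passes from independent of $r^*$ to exponential in $r^*$ at $\rho=(8+o(1))\max\{1,4s\}/\kappa$.
\end{abstract}

\section{Introduction}

Matrix sensing, ordinal embedding and many other estimation tasks lead to the problem
\begin{equation}\label{Eq:P}
\min_{X\succeq0}\ f(X)=\frac1n\sum_{i=1}^nf_i(X),
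\end{equation}
in which $X$ is a symmetric $p\times p$ matrix and each $f_i$ is smooth and convex. When the optimum $X^*=U^*U^{*\top}$ has small rank $r^*$, it is common to write $X=UU^\top$ with $U\in\R^{p\times r}$ and to optimize over $U$ \cite{BM}. This saves variables but destroys convexity. Most convergence theorems therefore require an initial factor in a ball around $U^*$.

Several works have enlarged this ball. Write $\kappa$ for the condition number of $f$, $\sigma$ for the smallest nonzero eigenvalue of $X^*$, and $\tau=\|X^*\|_2/\sigma$. Bhojanapalli, Kyrillidis and Sanghavi \cite{BKS} proved linear convergence of factored gradient descent (FGD) from a ball of squared radius of order $\sigma/(\kappa^2\tau^2)$. Zeng, Ma and Yao \cite{ZMY}, whose paper is our starting point, studied the stochastic variance reduced gradient method (SVRG) \cite{JZ} on the factor. They stated a squared radius of order $\xi\sigma/\kappa$, where $\xi\le1/2$ depends on $\tau$ and on $\nabla f(X^*)$.\footnote{Their proof uses the claim that a factor close to $U^*$ spans the column space of $X^*$ \cite[Lemma 8(c)]{ZMY}. This fails for $U^*=(1,0)^\top$ and $U=(1,t)^\top$ with $t\ne0$. Nothing in the present paper depends on their proof.} Radii of order $\sigma/\kappa$ also appear for rectangular factorizations \cite{PKCS,WZG}.

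These are sufficient conditions for particular algorithms. They do not tell us whether $\sigma/\kappa$ is a limit of the analysis, of the algorithm, or of the factorization itself. Nor do they tell us how far a poor initial point can be compensated by more columns or by more computation.

This paper answers these questions for all methods that query $f$ only at matrices $UU^\top$ with $r$ columns. With a budget of $N$ queries, the largest squared radius from which the optimum can be found in the worst case has order
\begin{equation}\label{Eq:law}
\frac{\sigma}{\kappa}\Big(r-r^*+1+\frac{\log N}{r^*}\Big).
\end{equation}
This holds when $\kappa$ exceeds an absolute constant, $N$ is at least about $\kappa^2$ up to logarithms, and \eqref{Eq:law} is at most a small multiple of $r^*\sigma$ (Corollary \ref{Coro:law}). It has three consequences in this range.
\begin{itemize}
\item At $r=r^*$, no method improves the order $\sigma/\kappa$ by a large factor $K$ without $e^{\Omega(Kr^*)}$ queries.
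\item Each extra column adds order $\sigma/\kappa$ to the squared radius. A variant of SVRG achieves this at the usual $O(n+\kappa)$ component gradients per digit. Its radius does not depend on $\tau$ or $\nabla f(X^*)$.
\item Well outside that ball, extra columns change only the constant in the exponent of the query complexity.
\end{itemize}
For strongly convex $f$ we also determine the leading constant of the critical radius, when $r-r^*+1$ is small compared with $\kappa$ and $r^*$ is large.

The closest earlier results are of three kinds. First, landscape analyses locate spurious critical points. Zhang and Zhang \cite{ZZ} relate their distance from the optimum to the restricted isometry constant. Zhang \cite{Zhang} shows that a smooth strongly convex $f$ has no spurious second-order points when $r\ge r^*$ and $r>(\kappa-1)^2r^*/4$. He asks whether overparameterization also improves guarantees based on an initial point, and \eqref{Eq:law} answers this for query complexity. A spurious point obstructs local search, but it gives no lower bound for other methods. Second, thresholding methods need no initialization once $r$ is large enough \cite{SL,LB}. Liu and Barber \cite{LB} show that $r>(2\kappa-1)r^*$ suffices, and their lower bounds concern iterated thresholding operators. That rank requirement does not improve with a warm start. Third, Garber \cite{Garber} shows that projected gradient methods need only low-rank projections inside a ball that grows with the rank of the projection. His radius is governed by spectral gaps of $\nabla f(X^*)$. We assume no such gap, and we allow $\nabla f(X^*)=0$.

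Section \ref{sc:alg} describes the algorithms, and Section \ref{sc:main} states the results. Section \ref{sc:init} draws consequences for the usual initialization schemes. Section \ref{sc:proof} proves the convergence theorem and outlines the other proofs, and Section \ref{sc:concl} concludes. The remaining proofs are given in full in the supplementary material.

\medskip\noindent{\bf Notations:} $\Sy^p$ is the space of symmetric $p\times p$ matrices with the trace inner product. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order. $Y_+$ is the projection of $Y$ onto the positive semidefinite (PSD) cone, and $\col(U)$ is the column space of $U$. For a subspace $V$, $Q_V$ is the orthogonal projector onto $V^\perp$. We put $s=r-r^*$ and
\[
\dist(U,U^*)=\min_{O^\top O=I}\nf{U-U^*O},\qquad e(X)=\nf{X-X^*}^2,\qquad a(V)=\tr(Q_VX^*).
\]
We call $a(V)$ the \emph{leak} of $V$. The letters $c$, $c_0$ and $C_0$, and the constants hidden in $O(\cdot)$, are positive absolute constants. The value of $c$ may change from line to line.

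\section{Algorithms}\label{sc:alg}

We assume $1\le r^*\le r<p$ throughout. The algorithms receive an initial factor $U_0\in\R^{p\times r^*}$ and the parameters $L,\kappa,\sigma,\rho$ of Assumptions \ref{As:f} and \ref{As:init} below. They use the number
\[
\Gamma=\big(2\|U_0\|_2/\sqrt\sigma+\sqrt\rho\big)^2,
\]
which enters our bounds only through its logarithm.

\medskip\noindent\textbf{A. Anchored shrinkage.} Let $V$ be a subspace of dimension $r^*$, called the \emph{anchor}. For $Y\in\Sy^p$ define
\begin{equation}\label{Eq:shrink}
\mathcal T_V(Y)=(Y-\lambda Q_V)_+,\qquad \lambda=\min\{t\ge0:\ \lambda_{r+1}(Y-tQ_V)\le0\}.
\end{equation}
The minimum exists. Indeed, $t\mapsto\lambda_{r+1}(Y-tQ_V)$ is continuous and nonincreasing, and for $t\ge\|Y\|_2$ the quadratic form of $Y-tQ_V$ is nonpositive on $V^\perp$. The output is PSD and has rank at most $r$. Computing it takes a scalar search, in which only the leading $r+1$ eigenpairs are needed.

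Penalizing only outside a trusted support or subspace is an idea from compressed sensing with prior information \cite{VL,EYW}. Shrinking just enough to free a dimension resembles the Frequent Directions sketch \cite{Liberty}.

\medskip\noindent\textbf{B. Anchored SVRG.} Algorithm \ref{alg:svrg} combines \eqref{Eq:shrink} with the loopless form of SVRG \cite{HLLM,KHR}. The anchor stays at the initial subspace during a burn-in period and follows the iterate afterwards.

\begin{algorithm}[t]
\caption{Anchored SVRG}\label{alg:svrg}
\begin{algorithmic}
\STATE $\eta=1/(6L)$, \ $T_0=\lceil6\kappa\log(100\kappa\Gamma)\rceil$, \ $X_0=\tilde X_0=U_0U_0^\top$
\STATE Choose a subspace $V_{\rm init}\supseteq\col(U_0)$ of dimension $r^*$
\FOR{$t=0,1,\ldots$}
\STATE Let $V_t=V_{\rm init}$ if $t<T_0$; otherwise let $V_t$ be spanned by $r^*$ leading eigenvectors of $X_t$
\STATE Draw $i$ uniformly from $\{1,\ldots,n\}$ and set $v_t=\nabla f_i(X_t)-\nabla f_i(\tilde X_t)+\nabla f(\tilde X_t)$
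\STATE $X_{t+1}=\mathcal T_{V_t}(X_t-\eta v_t)$
\STATE With probability $1/(3\kappa)$ set $\tilde X_{t+1}=X_t$ and recompute the full gradient; otherwise $\tilde X_{t+1}=\tilde X_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{C. Branching at rank $r^*$.} The second algorithm makes use of the part of each gradient step that the rank constraint removes. Given $X$, a step size $\eta$ and an anchor $V$ of dimension at most $r^*$, a \emph{Nystr\"om step} (compare \cite{WS}) computes
\begin{equation}\label{Eq:nys}
Z=(X-\eta\nabla f(X))_+,\qquad X'=Z^{1/2}\Pi Z^{1/2},\qquad R=Z-X',
\end{equation}
where $\Pi$ is the orthogonal projector onto $Z^{1/2}V$. The new iterate $X'$ is PSD of rank at most $r^*$. The \emph{remainder} $R=Z^{1/2}(I-\Pi)Z^{1/2}$ is PSD and vanishes on $V$.

When these steps stall, their average remainder identifies a subspace that contains part of the leak. Algorithm \ref{alg:branch} then tries all corrections from a net in that subspace. There $\mathcal N_j$ is a $\frac12$-net of the Frobenius unit sphere of $\R^{j\times r^*}$ with at most $5^{jr^*}$ points \cite[Corollary 4.2.13]{Ver}, and
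\[
\res(X)=\nf{X-(X-\nabla f(X)/L)_+}.
\]

\begin{algorithm}[t]
\caption{Branching method with target accuracy $\varepsilon$}\label{alg:branch}
\begin{algorithmic}
\STATE $\eta=1/L$, \ $T=\lceil\kappa\log(4\Gamma(1+\kappa\rho))\rceil$, \ $T'=\lceil2\kappa\log(1600\kappa^2/\varepsilon)\rceil$
\STATE Create a root node with factor $U_0$ and cost $0$
\FOR{each node whose cost is at most $8\kappa\rho$, with factor $U$}
\STATE From $X_0=U_0U_0^\top$ take $T$ Nystr\"om steps with anchor $\col(U)$, obtaining $X_T$ and $R_0,\ldots,R_{T-1}$
\STATE From $X_T$ take $T'$ steps, each anchored at the column space of the current iterate
\STATE Record the last iterate as a candidate
\STATE $\bar R=\kappa^{-1}\sum_{t<T}(1-1/\kappa)^{T-1-t}R_t$; let $E_j\in\R^{p\times j}$ hold $j$ leading orthonormal eigenvectors of $\bar R$
\STATE Create a child whose factor is a $p\times r^*$ factor of $X_T$, adding $1$ to the cost
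\STATE For $1\le j\le\rank\bar R$ and $B\in\mathcal N_j$, create a child $U+\sqrt{j\sigma/(6\kappa)}\,E_jB$, adding $j$ to the cost
\ENDFOR
\STATE Return the candidate with the smallest value of $\res$
\end{algorithmic}
\end{algorithm}

\section{Linear Convergence and Its Limits}\label{sc:main}

We work under two assumptions.

\begin{Assump}[Objective]\label{As:f}
(a) Each $f_i$ is convex on $\Sy^p$ and has an $L$-Lipschitz gradient there.
(b) The average $f$ is $(\mu,r)$-restricted strongly convex: for all PSD $X,Y$ of rank at most $r$,
\[
f(Y)\ge f(X)+\ip{\nabla f(X)}{Y-X}+\tfrac\mu2\nf{Y-X}^2.
\]
(c) Problem \eqref{Eq:P} has an optimum $X^*=U^*U^{*\top}$ of rank $r^*\le r$, with $U^*\in\R^{p\times r^*}$.
\end{Assump}

We put $\kappa=L/\mu$. In \cite{ZMY} every component must be restricted strongly convex, whereas here only the average must be. On the other hand, we ask for (a) on the whole space, and we do not treat $r<r^*$.

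\begin{Assump}[Initial point]\label{As:init}
The numbers $\sigma,\rho>0$ satisfy $\lambda_{r^*}(X^*)\ge\sigma$ and $\dist^2(U_0,U^*)\le\rho\sigma$.
\end{Assump}

For $0<\varepsilon\le1/4$ we call $X$ an \emph{$\varepsilon$-solution} if $e(X)\le\varepsilon\rho\sigma^2$, and we write $\Lambda=\log(\kappa\Gamma/\varepsilon)$.

A \emph{rank-$r$ method} is any possibly randomized algorithm of the following kind. It receives $U_0$ and all the parameters above. It adaptively queries PSD matrices $X$ of rank at most $r$, and each query returns $f_i(X)$ and the whole matrix $\nabla f_i(X)$ for every $i$. It finally outputs a symmetric matrix of any rank. Its memory and its computation between queries are unrestricted. The class contains FGD, stochastic FGD and SVRG on the factor, with any step sizes, momentum, injected noise or restarts. It also contains iterative thresholding at rank $r$ on the PSD cone, and both algorithms above.

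\begin{Thm}[Linear convergence of anchored SVRG]\label{Thm:svrg}
Let Assumptions \ref{As:f} and \ref{As:init} hold with
\[
\rho\le\frac{s+1}{200\,\kappa}.
\]
Then there is an event $\mathcal E$ of probability at least $19/20$ such that the iterates of Algorithm \ref{alg:svrg} satisfy
\[
\E\big[e(X_t)\mathbf 1_{\mathcal E}\big]\le\frac{\rho\sigma^2}{20}\Big(1-\frac1{12\kappa}\Big)^{t-T_0}\qquad\text{for all }t\ge T_0.
\]
In particular, the algorithm finds an $\varepsilon$-solution with probability at least $9/10$, using $O((n+\kappa)\Lambda)$ component gradients in expectation.
\end{Thm}

Outside this ball the optimum can still be found, even without extra columns. The number of queries does not depend on $p$.

\begin{Thm}[Convergence from a larger ball]\label{Thm:branch}
Let Assumptions \ref{As:f} and \ref{As:init} hold with $\kappa\rho\ge1/200$. Algorithm \ref{alg:branch} is a deterministic rank-$r^*$ method, and it returns an $\varepsilon$-solution after at most $e^{20\kappa\rho r^*}\cdot O(\kappa\Lambda)$ queries.
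\end{Thm}

The next theorem shows that the radius in Theorem \ref{Thm:svrg} and the exponent in Theorem \ref{Thm:branch} have the right order. We call an instance \emph{strongly convex} if it satisfies both assumptions and $f$ is $\mu$-strongly convex on all of $\Sy^p$.

\begin{Thm}[Lower bound for all rank-$r$ methods]\label{Thm:lower}
There are absolute constants $c_0,C_0$ with the following property. Suppose that
\[
\kappa\ge C_0,\qquad \frac{C_0(s+1)}{\kappa}\le\rho\le r^*,\qquad p\ge r^*+\kappa\rho.
\]
For every rank-$r$ method that makes at most $N$ queries, there is a strongly convex instance on which it returns a $\frac14$-solution with probability at most
\[
8(N+1)\exp(-c_0\kappa\rho r^*).
\]
The instance has $f_1=\cdots=f_n$, $\nabla f(X^*)=0$ and $\Gamma=(2+\sqrt\rho)^2$.
\end{Thm}

For $r=r^*$ these objectives also satisfy the assumptions of \cite{ZMY}. Some lower bound on $\kappa$ is necessary, since for $\kappa=1$ a single query determines a strongly convex $f$. The range $\rho\le r^*$ is natural, since for $X^*=\sigma P$ with $P$ a projector, the zero factor already has $\rho=r^*$.

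\begin{Coro}[The optimal radius]\label{Coro:law}
Put $\rho_N=\big(s+1+(\log N)/r^*\big)/\kappa$. There is an absolute constant $C_1$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\rho\le\rho_N/400$ and $N\ge(C_1\kappa\Lambda)^2$, then under Assumptions \ref{As:f} and \ref{As:init} a rank-$r$ method finds an $\varepsilon$-solution within $N$ queries with probability at least $9/10$.
\item[(b)] If $\kappa\ge C_1$, $C_1\rho_N\le\rho\le r^*$ and $p\ge r^*+\kappa\rho$, then every rank-$r$ method with $N\ge1$ queries finds a $\frac14$-solution with probability at most $1/10$ on some strongly convex instance.
\end{enumerate}
\end{Coro}

\noindent\textbf{Proof.} (a) If $\kappa\rho\le(s+1)/200$, use Theorem \ref{Thm:svrg}, whose algorithm takes $O(\kappa\Lambda)$ steps. Otherwise $s+1<(\log N)/r^*$, so $\kappa\rho r^*\le(\log N)/200$. Theorem \ref{Thm:branch} then needs at most $N^{1/10}\cdot O(\kappa\Lambda)\le N$ queries. (b) We have $\kappa\rho r^*\ge C_1(1+\log N)$, so the bound in Theorem \ref{Thm:lower} is at most $1/10$ when $C_1$ is large. $\Box$

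\begin{table}[t]
\centering\small
\begin{tabular}{lll}\toprule
Method & Search rank & Order of the squared radius\\\midrule
FGD \cite{BKS} & $r^*$ & $\sigma/(\kappa^2\tau^2)$\\
SVRG, as stated in \cite{ZMY} & $r^*$ & $\xi\sigma/\kappa$\\
Anchored SVRG (Theorem \ref{Thm:svrg}) & $r^*+s$ & $(s+1)\sigma/\kappa$\\
Best method with $N$ queries (Corollary \ref{Coro:law}) & $r^*+s$ & $\big(s+1+(\log N)/r^*\big)\sigma/\kappa$\\\bottomrule
\end{tabular}
\caption{Initialization requirements for an optimum of rank $r^*$. The last row is both sufficient and necessary in the range of Corollary \ref{Coro:law}.}\label{Tab}
\end{table}

\medskip
Table \ref{Tab} compares these results with earlier ones. The constants in Theorems \ref{Thm:svrg} and \ref{Thm:lower} are far apart: our proof gives $C_0=5\cdot10^4$. For strongly convex objectives and few extra columns, the gap can be closed.

\begin{Thm}[The sharp constant]\label{Thm:sharp}
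Put $\bar s=\max\{1,4s\}$. Let $0<\zeta<1$ and $\kappa\ge400\,\bar s/\zeta$.
\begin{enumerate}
\item[(a)] If $\rho\le(1-\zeta)\,8\bar s/\kappa$, there is a rank-$r$ method that, on every strongly convex instance, finds an $\varepsilon$-solution with probability at least $9/10$ in $O(\zeta^{-2}\kappa\Lambda)$ queries.
\item[(b)] Suppose that $(1+\zeta)\,8\bar s/\kappa\le\rho\le1$, $r^*>\max\{1,2s\}$ and $p\ge r^*+\max\{1,2s\}$. For every rank-$r$ method with at most $N$ queries, there is a strongly convex instance on which it finds a $\frac14$-solution with probability at most $2(N+1)\exp(-c\zeta^2\rho r^*)$.
\end{enumerate}
\end{Thm}

Part (b) is informative when $r^*$ is large compared with $1/(\zeta^2\rho)$. In that regime the critical squared radius at exact rank is $(8+o(1))\sigma/\kappa$ as $\kappa\to\infty$, and the first extra column multiplies it by four.

\section{On Initialization Schemes}\label{sc:init}

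Three ways of producing $U_0$ are discussed in \cite{ZMY}. Our results bear on each of them.

\textbf{Scheme I: a convex phase.} A convex solver may stop as soon as it holds a PSD matrix $X$ with $e(X)\le(s+1)\sigma^2/(1000\kappa)$. The best rank-$r^*$ approximation of $X$ has squared error at most $4e(X)$. By \eqref{Eq:tu} below, its factor therefore meets the condition of Theorem \ref{Thm:svrg}. Extra columns thus relax the accuracy required of the convex phase by the factor $s+1$.

\textbf{Scheme II: spectral initialization.} This scheme evaluates the gradient at zero and at one rank-one matrix. Followed by any rank-$r$ method, it is again a rank-$r$ method, so Theorem \ref{Thm:lower} applies to the combination.

\textbf{Scheme III: random initialization.} Theorem \ref{Thm:lower} covers random starts and restarts as well. Under its hypotheses they need exponentially many queries in the worst case. An explanation of their success on ill-conditioned problems at small rank must therefore use more than Assumption \ref{As:f}.

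\section{Outline of Proofs}\label{sc:proof}

The optimality conditions for \eqref{Eq:P} are $\nabla f(X^*)\succeq0$ and $\ip{\nabla f(X^*)}{X^*}=0$. Theorem \ref{Thm:svrg} rests on the next lemma. It says that anchored shrinkage behaves like the projection onto the PSD cone, up to an additive error that does not depend on the input.

\begin{Lemm}[Key lemma]\label{Lemm:key}
Let $\eta>0$ and $Y^*=X^*-\eta\nabla f(X^*)$. For every $Y\in\Sy^p$ and every subspace $V$ of dimension $r^*$,
\[
e(\mathcal T_V(Y))\le\nf{Y-Y^*}^2+\frac{a(V)^2}{s+1}.
\]
\end{Lemm}

\noindent\textbf{Proof.} Let $X=\mathcal T_V(Y)$, with $\lambda$ as in \eqref{Eq:shrink}. Write $Y-\lambda Q_V=X-K$, where $K\succeq0$ and $KX=0$, and put $K^*=\eta\nabla f(X^*)$. Then
\[
Y-Y^*=(X-X^*)+F,\qquad F=\lambda Q_V-K+K^*.
\]
Inner products of PSD matrices are nonnegative, so
\[
\ip F{X-X^*}=\lambda\ip{Q_V}X-\lambda a(V)+\ip K{X^*}+\ip{K^*}X\ge-\lambda a(V).
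\]
We claim that $\nf F^2\ge(s+1)\lambda^2$. This is trivial if $\lambda=0$. If $\lambda>0$, then minimality and continuity give $\lambda_{r+1}(Y-\lambda Q_V)=0$. Hence $\dim\ker K\ge r+1$, and $\ker K\cap V^\perp$ has dimension at least $s+1$. Each unit vector $u$ in this intersection satisfies $u^\top Fu=\lambda+u^\top K^*u\ge\lambda$, which proves the claim. Expanding $\nf{Y-Y^*}^2$ now gives
\[
e(X)\le\nf{Y-Y^*}^2+2\lambda a(V)-(s+1)\lambda^2.
\]
Maximizing the right side over $\lambda$ finishes the proof. $\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{Thm:svrg}.} Put $\mathcal D(X)=\ip{\nabla f(X)-\nabla f(X^*)}{X-X^*}$. Then $\mathcal D(X)\le Le(X)$, and $\mathcal D(X)\ge\mu e(X)$ for PSD $X$ of rank at most $r$. Cocoercivity of each $\nabla f_i$ \cite[Theorem 2.1.5]{Nes} gives
\[
\frac1n\sum_i\nf{\nabla f_i(X)-\nabla f_i(X^*)}^2\le L\mathcal D(X).
\]
Let $\E_t$ denote expectation given the past. The matrix $v_t-\nabla f(X^*)$ equals $\nabla f_i(X_t)-\nabla f_i(X^*)$ minus the centered version of $\nabla f_i(\tilde X_t)-\nabla f_i(X^*)$. Therefore
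\[
\E_t\nf{v_t-\nabla f(X^*)}^2\le2L\big(\mathcal D(X_t)+\mathcal D(\tilde X_t)\big).
\]
Since $\E_tv_t=\nabla f(X_t)$ and $2\eta^2L=\eta/3$, Lemma \ref{Lemm:key} yields
\[
\E_te(X_{t+1})\le e(X_t)-\frac{5\eta}3\mathcal D(X_t)+\frac\eta3\mathcal D(\tilde X_t)+\frac{a(V_t)^2}{s+1}.
\]
Define $\Phi_t=e(X_t)+\mathcal D(\tilde X_t)/(3\mu)$. The snapshot rule gives
\[
\frac{\E_t\mathcal D(\tilde X_{t+1})}{3\mu}=\frac{\mathcal D(\tilde X_t)}{3\mu}+\frac{2\eta}3\big(\mathcal D(X_t)-\mathcal D(\tilde X_t)\big).
\]
Add the last two displays, and use $\eta\mathcal D(X_t)\ge e(X_t)/(6\kappa)$ and $\eta/3=(6\kappa)^{-1}(3\mu)^{-1}$. This gives
\begin{equation}\label{Eq:rec}
\E_t\Phi_{t+1}\le\Big(1-\frac1{6\kappa}\Big)\Phi_t+\frac{a(V_t)^2}{s+1}.
\end{equation}

By Lemma \ref{Lemm:leak}(a), $a(V_t)\le\rho\sigma$ for $t<T_0$. By Lemma \ref{Lemm:leak}(d), $\Phi_0\le(1+\kappa/3)e(X_0)\le\frac43\kappa\Gamma\rho\sigma^2$. Iterating \eqref{Eq:rec},
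\[
\E\Phi_{T_0}\le\frac{\Phi_0}{100\kappa\Gamma}+\frac{6\kappa\rho^2\sigma^2}{s+1}\le\Big(\frac1{75}+\frac3{100}\Big)\rho\sigma^2\le\frac{\rho\sigma^2}{20}.
\]
For $t\ge T_0$, Lemma \ref{Lemm:leak}(c) gives $a(V_t)\le4\Phi_t/\sigma$. Whenever $\Phi_t\le\rho\sigma^2$, the last term of \eqref{Eq:rec} is therefore at most $16\rho\Phi_t/(s+1)\le\Phi_t/(12\kappa)$. Lemma \ref{Lemm:stop}, started at time $T_0$ with $H=\rho\sigma^2$, proves the first assertion.

Take $t=T_0+\lceil12\kappa\log(1/\varepsilon)\rceil=O(\kappa\Lambda)$. By Markov's inequality, the probability that $\mathcal E$ occurs and $X_t$ is not an $\varepsilon$-solution is at most $1/20$. After the first full gradient, each step costs $2+n/(3\kappa)$ component gradients in expectation. $\Box$

\medskip
For Theorem \ref{Thm:branch}, we show that a node which does not succeed has a child, of added cost $j$, whose squared distance to $U^*$ is smaller by at least $j\sigma/(8\kappa)$. The initial distance pays for a total cost of at most $8\kappa\rho$, and each unit of cost corresponds to $O(r^*)$ guessed bits.

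For Theorem \ref{Thm:lower}, we spread the leak of $X^*$ at random over $q\asymp\kappa\rho$ directions. The mean of $X^*$ then has rank $r^*+q$, so a rank-$r$ query cannot come close to it. We build an objective whose gradient, at almost every query, carries information only about this mean.

\section{Conclusion}\label{sc:concl}

In the range of Corollary \ref{Coro:law}, the accuracy that factored methods require of an initial point is given by \eqref{Eq:law}. The order $\sigma/\kappa$ at exact rank is imposed by the factorization itself. It can be enlarged linearly by adding columns, and only logarithmically by adding queries.

Our bounds count gradient evaluations, with exact linear algebra. Algorithm \ref{alg:svrg} needs partial eigendecompositions, which SVRG on the factor avoids, and the methods of Theorems \ref{Thm:branch} and \ref{Thm:sharp} use full ones. We report no experiments. It remains open whether the radius of Theorem \ref{Thm:svrg} can be reached at the per-step cost of plain SVRG, and what the sharp constant is when $s$ is comparable to $\kappa$ or larger.

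\section*{Supplementary Material: Proofs}

We write $k=r^*$ from now on. Lemmas \ref{Lemm:leak}--\ref{Lemm:stop} are collected in Section E.

\subsection*{A. Proof of Theorem \ref{Thm:branch}}

We use the following inequality of Tu et al.\ \cite[Lemma 5.4]{Tu}: for every $U\in\R^{p\times k}$,
\begin{equation}\label{Eq:tu}
\dist^2(U,U^*)\le\frac{e(UU^\top)}{2(\sqrt2-1)\,\sigma}.
\end{equation}
Call a node \emph{good} if its iterate $X_T$ satisfies $e(X_T)\le\sigma^2/(2\kappa)$.

\begin{Lemm}[Progress]\label{Lemm:progress}
Suppose that a node with factor $U$ is not good. Then it has a child $U'$, of some added cost $j\ge1$, such that
$\dist^2(U',U^*)\le\dist^2(U,U^*)-j\sigma/(8\kappa)$.
\end{Lemm}

\noindent\textbf{Proof.} Put $d=\dist^2(U,U^*)$, and rotate $U^*$ so that $d=\nf{U-U^*}^2$.

Suppose first that $e(X_T)\le\sigma d/3$. By \eqref{Eq:tu}, the factor of $X_T$ has squared distance at most $d/2$. Also $d\ge3e(X_T)/\sigma>3\sigma/(2\kappa)$. So this child has the required property, with $j=1$.

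Now suppose that $e(X_T)>\sigma d/3$. By Lemma \ref{Lemm:nys},
\[
e(X_{t+1})\le(1-1/\kappa)e(X_t)+2\ip{R_t}{X^*}-\nf{R_t}^2.
\]
Lemma \ref{Lemm:leak}(d) and the choice of $T$ give $(1-1/\kappa)^Te(X_0)\le\sigma^2/(4\kappa)<e(X_T)/2$. The weights that define $\bar R$ are nonnegative and sum to at most one. Unrolling the recursion and applying Jensen's inequality to $\nf{\cdot}^2$, we obtain
\begin{equation}\label{Eq:stall}
2\ip{\bar R}{X^*}-\nf{\bar R}^2>\frac{e(X_T)}{2\kappa}>2hd,\qquad h:=\frac{\sigma}{12\kappa}.
\end{equation}
Let $y_1\ge y_2\ge\cdots$ be the positive eigenvalues of $\bar R$, let $u_i$ be the corresponding eigenvectors, and put $x_i=u_i^\top X^*u_i$. Each $u_i$ is orthogonal to $\col(U)$, so $\sum_ix_i\le d$. Thus \eqref{Eq:stall} gives
\[
\sum_i\big(2(y_i-h)x_i-y_i^2\big)>0.
\]
The terms with $y_i\le h$ are nonpositive. For the others we use $y_i^2\ge4h(y_i-h)$, and we get
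\[
\sum_i\max\{y_i-h,0\}\,(x_i-2h)>0.
\]
The weights in this sum are nonnegative and nonincreasing. By summation by parts, some $j$ satisfies $\sum_{i\le j}x_i>2hj$.

Put $B^*=E_j^\top U^*$ and $b=\sqrt{j\sigma/(6\kappa)}$. The last inequality says that $\nf{B^*}>b$. Choose $B\in\mathcal N_j$ within distance $1/2$ of $B^*/\nf{B^*}$, so that $\ip B{B^*}\ge\frac78\nf{B^*}$. Since $E_j^\top U=0$,
\[
\nf{U+bE_jB-U^*}^2=d-2b\ip B{B^*}+b^2\le d-\frac34b^2=d-\frac{j\sigma}{8\kappa}.\qquad\Box
\]

Start at the root and follow the children supplied by Lemma \ref{Lemm:progress}. A node of cost $m$ on this path has squared distance at most $\rho\sigma-m\sigma/(8\kappa)$. Hence $m\le8\kappa\rho$, and the algorithm processes that node. Costs increase strictly along the path, so it ends at a good node.

Consider the last $T'$ steps at a good node. By Lemmas \ref{Lemm:leak}(b) and \ref{Lemm:nys}, if $e(X)\le\sigma^2/(2\kappa)$ then
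\[
e(X')\le(1-1/\kappa)e(X)+e(X)^2/\sigma^2\le\big(1-1/(2\kappa)\big)e(X).
\]
Since $\rho\ge1/(200\kappa)$, the candidate of this node has squared error at most $\varepsilon\rho\sigma^2/(16\kappa^2)$. By Lemma \ref{Lemm:nys}(c), the output is an $\varepsilon$-solution.

It remains to count nodes. Each node has at most $5^{jk}+1\le6^{jk}$ children of added cost $j$. An integer $m\ge1$ has $2^{m-1}$ compositions, so at most $2^{m-1}6^{mk}\le\frac12\,12^{mk}$ nodes have cost $m$. Summing over $m\le8\kappa\rho$ and including the root, at most $12^{8\kappa\rho k}\le e^{20\kappa\rho k}$ nodes are processed. Each uses at most $T+T'+1$ queries. This is $O(\kappa\Lambda)$, because $\rho\le\Gamma$. $\Box$

\subsection*{B. Hiding the Optimum}

By rescaling $X$ and $f$, we may take $\sigma=\mu=1$ in both lower bounds. Put $\ell=\kappa-1$. Fix $M\in\Sy^p$ and a convex function $\varphi$ on $\Sy^p$ with $\ell$-Lipschitz gradient. Define the reference function
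\[
f_{\rm ref}(X)=\tfrac12\nf{X-M}^2+\varphi(X-M).
\]
For $X\in\Sy^p$ write $A=X-M$ and $G=\nabla\varphi(A)$. We say that $X$ is \emph{blind} for $D\in\Sy^p$ if both of the following numbers are nonnegative:
\begin{align*}
\Delta_1&=\varphi(A)-\frac{\nf G^2+\kappa\nf D^2}{2\ell}+\ip{A-G/\ell}D,\\
\Delta_2&=\ip GA-\varphi(A)-\frac{\nf G^2+\kappa\nf D^2}{2\ell}-\frac\kappa\ell\ip GD.
\end{align*}
Part (a) of the next lemma is an application of smooth convex interpolation \cite{THG,AM}, whose short proof we include. Part (b) is the usual indistinguishability argument of oracle complexity \cite{NY}.

\begin{Lemm}[Hiding]\label{Lemm:hide}
(a) For every $D$ there is a $1$-strongly convex function $f_D$ on $\Sy^p$, with $\kappa$-Lipschitz gradient and $\nabla f_D(M+D)=0$, whose value and gradient agree with those of $f_{\rm ref}$ at every point that is blind for $D$.

(b) Let $D$ be random, and let $\mathcal G$ be a set of its values with $\Prob(\mathcal G)>0$. Suppose that each fixed PSD matrix of rank at most $r$ fails to be blind with probability at most $\delta$. Suppose also that $\Prob(\nf{\hat X-M-D}^2\le\rho/4)\le\delta$ for each fixed $\hat X\in\Sy^p$. Consider a rank-$r$ method with at most $N$ queries, whose input does not depend on $D$. Then for some $D\in\mathcal G$, its output $\hat X$ on $f_1=\cdots=f_n=f_D$ satisfies $\nf{\hat X-M-D}^2\le\rho/4$ with probability at most $(N+1)\delta/\Prob(\mathcal G)$.
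\end{Lemm}

\noindent\textbf{Proof.} (a) Let the family $(A_j,G_j,\psi_j)$ consist of the triples $(A,\nabla\varphi(A),\varphi(A))$ at all blind points, together with the triple $(D,-D,-\frac12\nf D^2)$. For all $i,j$,
\begin{equation}\label{Eq:interp}
\psi_i\ge\psi_j+\ip{G_j}{A_i-A_j}+\frac1{2\ell}\nf{G_i-G_j}^2.
\end{equation}
Between two blind points this holds because $\varphi$ is convex and $\ell$-smooth \cite[Theorem 2.1.5]{Nes}. Between a blind point and the extra triple, the two inequalities expand to $\Delta_1\ge0$ and $\Delta_2\ge0$. Define
\[
g(G)=\sup_j\Big\{\ip G{A_j}-\psi_j+\frac1{2\ell}\nf{G-G_j}^2\Big\}.
\]
For every $i$ we have $g(G)\ge\ip G{A_i}-\psi_i$, with equality at $G=G_i$ by \eqref{Eq:interp}. The function $g$ is closed, proper and $(1/\ell)$-strongly convex. Its Fenchel conjugate $\psi$ is therefore finite, convex and $\ell$-smooth, and it satisfies $\psi(A_i)=\psi_i$ and $\nabla\psi(A_i)=G_i$. Take $f_D(X)=\frac12\nf{X-M}^2+\psi(X-M)$.

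(b) Run the method on $f_{\rm ref}$, with a random seed independent of $D$. Its queries and its output are independent of $D$. Let $\mathcal B$ be the event that some query is not blind, or that the output lies within squared distance $\rho/4$ of $M+D$. Then $\Prob(\mathcal B)\le(N+1)\delta$. By Fubini's theorem, there is $D\in\mathcal G$ for which $\mathcal B$ has probability at most $(N+1)\delta/\Prob(\mathcal G)$ over the seed. Outside $\mathcal B$, the run on $f_D$ coincides with the run on $f_{\rm ref}$, by induction on the queries. Its output is then at squared distance more than $\rho/4$ from $M+D$. $\Box$

\medskip
In both applications we take $p=k+q$, choose a random $B\in\R^{q\times k}$ and a number $0<\beta\le1$, and put
\begin{equation}\label{Eq:inst}
U_0=\begin{pmatrix}I_k\\0\end{pmatrix},\quad U^*=\begin{pmatrix}I_k\\B\end{pmatrix},\quad M=\begin{pmatrix}I_k&0\\0&\beta I_q\end{pmatrix},\quad D=U^*U^{*\top}-M=\begin{pmatrix}0&B^\top\\B&BB^\top-\beta I_q\end{pmatrix}.
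\end{equation}
The matrix $X^*=U^*U^{*\top}$ minimizes $f_D$, and $\lambda_k(X^*)=\lambda_{\min}(I+B^\top B)\ge1$. If $\nf B^2\le\rho$, this is a strongly convex instance with $\Gamma=(2+\sqrt\rho)^2$.

For larger $p$, apply $f_D$ to the leading principal block and add half the sum of squares of the other entries. A principal block of a PSD matrix of rank at most $r$ is again such a matrix. A rank-$r$ method for the larger instance therefore gives one for the smaller instance, and it suffices to treat $p=k+q$.

\subsection*{C. Proof of Theorem \ref{Thm:lower}}

\textbf{Step 1: the random optimum.} Take $C_0=5\cdot10^4$ and
\[
q=\lfloor\kappa\rho/12500\rfloor,\qquad\beta=\rho/(4q).
\]
The hypotheses give
\begin{equation}\label{Eq:par}
q\ge4(s+1),\qquad q\ge\kappa\rho/25000,\qquad\beta\le1,\qquad\ell\beta\ge3125\,\ell/\kappa\ge3072.
\end{equation}
Let $B$ have independent $N(0,\beta/k)$ entries. Then $\E\nf B^2=\rho/4$. Since $\rho\le k$,
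\[
\E\nf D^2=2q\beta+\frac{\beta^2q(q+1)}k\le\frac\rho2+\frac{\rho^2}{8k}\le\frac{5\rho}8.
\]
By Markov's inequality, the event $\mathcal G=\{\nf B^2\le\rho,\ \nf D^2\le3\rho\}$ has probability at least $1/2$.

\medskip\noindent\textbf{Step 2: the reference function.} Split $A$ into blocks as in \eqref{Eq:inst}, and let $A^\circ$ be $A$ with its block $A_{22}$ replaced by zero. Let $\mathcal H$ be the spectral Huber function
\[
\mathcal H(A_{22})=\max\big\{\ip C{A_{22}}-\tfrac12\nf C^2:\ C\in\Sy^q,\ \|C\|_2\le\beta\big\}.
\]
From now on $C$ denotes the maximizer, which is obtained by clipping the eigenvalues of $A_{22}$ to $[-\beta,\beta]$. The function $\mathcal H$ is convex. Its gradient $C$ is a projection onto a convex set, and so it is $1$-Lipschitz. Put
\[
\varphi(A)=\frac\ell2\Big(\frac\beta2\nf{A^\circ}^2+\mathcal H(A_{22})\Big),\qquad S=\beta\nf{A^\circ}^2+\nf C^2.
\]
Then $\varphi$ is convex and $(\ell/2)$-smooth, with gradient $G=\frac\ell2\big(\beta A^\circ+\diag(0,C)\big)$. The rank constraint enters only through the next lemma.

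\begin{Lemm}[Low-rank queries are far from the mean]\label{Lemm:rank}
If $X\succeq0$ has rank at most $k+s$, then $S\ge q\beta^2/16$.
\end{Lemm}

\noindent\textbf{Proof.} We may assume $\nf C^2<q\beta^2/16$. Then fewer than $q/4$ eigenvalues of $A_{22}$ are at most $-\beta/2$. So $X_{22}=A_{22}+\beta I$ is at least $\beta/2$ on a subspace $\mathcal W\subseteq\R^q$ of dimension greater than $3q/4$. The space $\ker X\cap(\R^k\oplus\mathcal W)$ has dimension at least $\dim\mathcal W-s\ge q/2$.

Let the columns of $Z=\binom{Z_1}{Z_2}$ be an orthonormal basis of this space. The two block rows of $XZ=0$ read
\[
Z_1=-(A_{11}\ \ A_{12})Z,\qquad X_{22}Z_2=-A_{21}Z_1.
\]
The first gives $\nf{Z_1}\le\nf{A^\circ}$. The second gives
\[
\frac\beta2\nf{Z_2}^2\le\tr(Z_2^\top X_{22}Z_2)\le\nf{A_{21}}\nf{Z_1}\le\nf{A^\circ}^2.
\]
Hence $q\beta/4\le\frac\beta2(\nf{Z_1}^2+\nf{Z_2}^2)\le\frac32\nf{A^\circ}^2$, and so $S\ge q\beta^2/6$. $\Box$

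\medskip\noindent\textbf{Step 3: a sufficient condition for blindness.} Fix a PSD matrix $X$ of rank at most $r$. Since $A_{22}\succeq-\beta I$, the matrix $J=A_{22}-C$ is PSD and $\ip CJ=\beta\tr J$. It follows that
\[
\varphi(A)=\frac\ell4S+\frac{\ell\beta}2\tr J,\qquad\ip GA-\varphi(A)=\frac\ell4S,\qquad\frac{\nf G^2}{2\ell}\le\frac\ell8S,
\]
and that
\[
\ip{A-G/\ell}D=(1-\beta/2)\ip{A^\circ}D+\tfrac12\ip C{D_{22}}+\ip J{D_{22}}.
\]
Because $D_{22}\succeq-\beta I$, the last term is at least $-\beta\tr J$. It is absorbed by the term $\frac{\ell\beta}2\tr J$ of $\varphi(A)$. Using $\kappa\le2\ell$ and $\ell\beta\ge1$, we obtain
\[
\min\{\Delta_1,\Delta_2\}\ge\ell\Big(\frac S8-\beta|\ip{A^\circ}D|-|\ip C{D_{22}}|\Big)-\nf D^2.
\]
By Lemma \ref{Lemm:rank} and \eqref{Eq:par}, $\ell S/16\ge\ell\beta\rho/1024\ge3\rho$. On $\mathcal G$, the point $X$ is therefore blind as soon as
\begin{equation}\label{Eq:blind}
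\beta|\ip{A^\circ}D|\le S/32\qquad\text{and}\qquad|\ip C{D_{22}}|\le S/32.
\end{equation}

\medskip\noindent\textbf{Step 4: probabilities.} The variable $\beta\ip{A^\circ}D=2\beta\ip{A_{21}}B$ is centered Gaussian with variance at most $2\beta^2S/k$. By Lemma \ref{Lemm:rank}, the first inequality in \eqref{Eq:blind} fails with probability at most $2\exp(-ckS/\beta^2)\le2e^{-cqk}$.

By rotation invariance, $\ip C{D_{22}}$ is distributed as
\[
\frac\beta k\sum_{i\le q}\sum_{j\le k}\lambda_i(C)\,(z_{ij}^2-1),
\]
with independent standard Gaussians $z_{ij}$. This is a sum of $qk$ independent centered variables, each of subexponential norm $O(\beta^2/k)$. Moreover $S/32\ge qk\cdot(\beta^2/k)/512$. By Bernstein's inequality \cite[Theorem 2.8.1]{Ver}, the second inequality in \eqref{Eq:blind} fails with probability at most $2e^{-cqk}$.

Finally, fix $\hat X$. If $\nf{\hat X-X^*}^2\le\rho/4$, then $\nf{\hat X_{21}-B}^2\le q\beta/2$. A noncentral chi-square variable stochastically dominates the central one. So this event has probability at most $\Prob(\chi^2_{qk}\le qk/2)\le e^{-cqk}$.

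Now give $B$ its law conditioned on $\mathcal G$. This at most doubles each of the probabilities above. Lemma \ref{Lemm:hide}(b) then applies with $\delta=8e^{-cqk}$ and $\Prob(\mathcal G)=1$. Since $q\ge\kappa\rho/25000$, the theorem follows. $\Box$

\subsection*{D. Proof of Theorem \ref{Thm:sharp}}

We rescale so that $\sigma=\mu=1$.

\medskip\noindent\textbf{Part (a).} Put $\eta=2/(\kappa+1)$ and $\omega=4\kappa/(\kappa+1)^2$. For strongly convex $f$, the matrix $Z$ in \eqref{Eq:nys} satisfies $e(Z)\le(1-\omega)e(X)$. This follows from \cite[Theorem 2.1.12]{Nes} and the nonexpansiveness of the projection.

We modify the Nystr\"om step by adding back at most $s$ eigenpairs of the remainder $R=\sum_iy_iu_iu_i^\top$, where all $y_i>0$. If $\rank R\le s$ we add back all of them, and if $s=0$ none. Otherwise we choose $b>0$ such that the numbers $\pi_i=y_i^2/(y_i^2+b)$ sum to $s$. (They have the form of ridge leverage scores \cite{AlM}.) We then add back a random set of exactly $s$ eigenpairs, with inclusion probabilities $\pi_i$. Such a random set exists because $\pi$ is a convex combination of indicator vectors of $s$-element sets.

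In this last case, put $x_i=u_i^\top X^*u_i$, so that $\sum_ix_i\le a(V)$. The part $R'$ that is still removed satisfies
\[
\E\big[2\ip{R'}{X^*}-\nf{R'}^2\big]=\sum_i\frac{2by_i}{y_i^2+b}\,x_i-bs\le\sqrt b\,a(V)-bs\le\frac{a(V)^2}{4s}.
\]
In every case, the new iterate is PSD of rank at most $r$, and Lemma \ref{Lemm:nys}(b) gives
\begin{equation}\label{Eq:sharp}
\E_te(X_{t+1})\le(1-\omega)e(X_t)+a(V_t)^2/\bar s.
\end{equation}

Start from $U_0U_0^\top$ and choose the anchors as in Algorithm \ref{alg:svrg}, now with $T_0=\lceil\omega^{-1}\log(2\Gamma/\zeta)\rceil$. The hypotheses give $1/\kappa\le\zeta/400$ and $8\rho\le0.16\,\zeta$. Therefore
\[
\gamma:=\frac{\rho}{2\omega\bar s(1-8\rho)^2}\le(1-\zeta)\Big(\frac{1+1/\kappa}{1-8\rho}\Big)^2\le(1-\zeta)(1+\zeta/5)^2\le1-\frac\zeta2.
\]
During the burn-in $a(V_t)\le\rho$, so \eqref{Eq:sharp} and Lemma \ref{Lemm:leak}(d) give
\[
\E e(X_{T_0})\le\frac{\zeta\rho}2+\frac{\rho^2}{\omega\bar s}\le\frac{\zeta\rho}2+2\rho\gamma\le2\rho\,(1-\zeta/4).
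\]
Afterwards, suppose that $e(X_t)\le2\rho$. Lemma \ref{Lemm:leak}(c) gives first $a(V_t)\le8\rho$, and then $a(V_t)\le e(X_t)/(2(1-8\rho))$. Hence $a(V_t)^2/\bar s\le\gamma\omega e(X_t)$, and
\[
\E_te(X_{t+1})\le(1-\zeta\omega/2)\,e(X_t).
\]
Apply Lemma \ref{Lemm:stop} with $H=2\rho$. Its event has probability at least $\zeta/4$. By Markov's inequality, after $O(\zeta^{-1}\kappa\Lambda)$ steps in all, the squared error is at most $\varepsilon\rho/(16\kappa^2)$ with probability at least $\zeta/8$. Here we used $1/\zeta\le\kappa$ inside the logarithm.

Perform $\lceil20/\zeta\rceil$ independent runs and return the result with the smallest value of $\res$. By Lemma \ref{Lemm:nys}(c), it is an $\varepsilon$-solution with probability at least $1-e^{-5/2}>9/10$.

\medskip\noindent\textbf{Part (b).} In \eqref{Eq:inst} take $q=\max\{1,2s\}$, $\beta=\rho/q$ and $B=\sqrt\beta\,W$, where $W$ consists of the first $q$ rows of a Haar-distributed matrix in $SO(k)$. Then $\nf B^2=\rho$, $D_{22}=0$ and $\nf D^2=2\rho$. Concentration on $SO(k)$ \cite[Theorem 5.2.7]{Ver} gives
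\begin{equation}\label{Eq:conc}
\Prob\big(|\ip FW|\ge t\nf F\big)\le2e^{-ckt^2}\qquad\text{for every fixed }F\ne0\text{ and }t\ge0.
\end{equation}
Take $\varphi(A)=\frac\ell4\nf A^2$, so that $G=\frac\ell2A$. Then
\[
\min\{\Delta_1,\Delta_2\}\ge\frac\ell8\nf A^2-\frac{\kappa\rho}\ell-\frac\kappa2|\ip AD|.
\]
If $\rank X\le k+s$, the Eckart--Young theorem gives $\nf A^2\ge(q-s)\beta^2=\rho^2/\bar s$. Consequently
\[
\frac{\kappa\rho/\ell}{\ell\nf A^2/8}\le\frac{8\kappa\bar s}{\ell^2\rho}\le\frac{\kappa^2}{\ell^2(1+\zeta)}\le1-\frac\zeta3.
\]
So $X$ is blind whenever $|\ip AD|\le\zeta\nf A^2/13$. We have $\ip AD=2\sqrt\beta\ip{A_{21}}W$, and $\nf A^2/\beta\ge(q-s)\beta\ge\rho/2$. By \eqref{Eq:conc}, $X$ fails to be blind with probability at most $2\exp(-c\zeta^2\rho k)$.

If a fixed $\hat X$ satisfies $\nf{\hat X-X^*}^2\le\rho/4$, then $\nf{\hat X_{21}-B}^2\le\nf B^2/8$. This forces $\hat X_{21}\ne0$ and $\ip{\hat X_{21}}W\ge\sqrt{7q/8}\,\nf{\hat X_{21}}$. By \eqref{Eq:conc}, that has probability at most $2e^{-ck}\le2\exp(-c\zeta^2\rho k)$. Lemma \ref{Lemm:hide}(b) completes the proof. $\Box$

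\subsection*{E. Auxiliary Lemmas}

\begin{Lemm}[Leak and distance]\label{Lemm:leak}
Let Assumption \ref{As:init} hold, and let $U\in\R^{p\times k}$ and $X\succeq0$.
\begin{enumerate}
\item[(a)] If $V\supseteq\col(U)$, then $a(V)\le\dist^2(U,U^*)$.
\item[(b)] If $V\supseteq\col(X)$, then $a(V)\le e(X)/\sigma$.
\item[(c)] If $V$ is spanned by $k$ leading eigenvectors of $X$, then $a(V)\le4e(X)/\sigma$ and $2a(V)(\sigma-a(V))\le e(X)$.
\item[(d)] $e(U_0U_0^\top)\le\Gamma\rho\sigma^2$ and $\Gamma\ge1$.
\end{enumerate}
\end{Lemm}

\noindent\textbf{Proof.} Write $Q=Q_V$, $P=I-Q$ and $a=a(V)$.

(a) For every orthogonal $O$, we have $a=\nf{QU^*O}^2=\nf{Q(U^*O-U)}^2$.

(b) Since $(X^*)^2\succeq\sigma X^*$ and $QX=0$, we have $\sigma a\le\nf{QX^*}^2=\nf{Q(X^*-X)}^2\le e(X)$.

(c) The matrix $PXP$ is a best rank-$k$ approximation of $X$. Hence $\nf{PXP-X}\le\nf{X^*-X}$, and so $e(PXP)\le4e(X)$. Applying (b) to $PXP$ gives the first bound. For the second, note that $QXP=0$ and $U^{*\top}PU^*\succeq(\sigma-a)I$. Therefore
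\[
e(X)\ge2\nf{QX^*P}^2=2\ip{U^{*\top}QU^*}{U^{*\top}PU^*}\ge2a(\sigma-a).
\]

(d) Write $U^*O=U_0+F$ with $\nf F^2\le\rho\sigma$. Then $\nf{X^*-U_0U_0^\top}\le(2\|U_0\|_2+\nf F)\nf F$. Also $\sqrt\sigma\le\|U^*\|_2\le\|U_0\|_2+\sqrt{\rho\sigma}$. $\Box$

\begin{Lemm}[Projected steps]\label{Lemm:nys}
Let Assumption \ref{As:f} hold, and let $X$ be PSD of rank at most $r$.
\begin{enumerate}
\item[(a)] The matrix $Z=(X-\nabla f(X)/L)_+$ satisfies $e(Z)\le(1-1/\kappa)e(X)$.
\item[(b)] For any decomposition $Z=X'+R$ into PSD matrices, $e(X')\le e(Z)+2\ip R{X^*}-\nf R^2$. If $R$ vanishes on $V$, then $2\ip R{X^*}-\nf R^2\le a(V)^2$.
\item[(c)] In a finite list of PSD matrices of rank at most $r$, the one with the smallest value of $\res$ has squared error at most $16\kappa^2$ times the smallest squared error in the list.
\end{enumerate}
\end{Lemm}

\noindent\textbf{Proof.} (a) We have $X^*=(X^*-\nabla f(X^*)/L)_+$, and the projection is nonexpansive. Cocoercivity then gives $e(Z)\le e(X)-\mathcal D(X)/L$, with $\mathcal D$ as in Section \ref{sc:proof}. Finally $\mathcal D(X)\ge\mu e(X)$.

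(b) Expanding gives $e(X')=e(Z)+2\ip R{X^*}-\nf R^2-2\ip R{X'}$, and $\ip R{X'}\ge0$. If $R=Q_VRQ_V$, then $2\ip R{X^*}-\nf R^2\le\nf{Q_VX^*Q_V}^2\le a(V)^2$.

(c) By (a) and the triangle inequality, $\sqrt{e(X)}/(2\kappa)\le\res(X)\le2\sqrt{e(X)}$. $\Box$

\begin{Lemm}[Staying in the ball]\label{Lemm:stop}
Let $H>0$ and $0<\nu<1$. Let $(\Phi_t)_{t\ge0}$ be a nonnegative adapted process with $\E_t\Phi_{t+1}\le(1-\nu)\Phi_t$ whenever $\Phi_t\le H$. Then the event $\mathcal E=\{\Phi_t\le H\text{ for all }t\}$ satisfies $\Prob(\mathcal E)\ge1-\E\Phi_0/H$ and $\E[\Phi_t\mathbf 1_{\mathcal E}]\le(1-\nu)^t\,\E\Phi_0$.
\end{Lemm}

\noindent\textbf{Proof.} The process stopped when it first exceeds $H$ is a nonnegative supermartingale. The maximal inequality gives the first claim. Let $\mathcal E_t=\{\Phi_u\le H\text{ for all }u\le t\}$. Then
\[
\E[\Phi_{t+1}\mathbf 1_{\mathcal E_{t+1}}]\le\E[\Phi_{t+1}\mathbf 1_{\mathcal E_t}]\le(1-\nu)\,\E[\Phi_t\mathbf 1_{\mathcal E_t}].
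\]
Since $\mathcal E\subseteq\mathcal E_t$, the second claim follows. $\Box$

\end{document}
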